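# One Perturbation Estimate Suffices: A Short Proof of the FastOPD Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

FastOPD (Oh et al., 2026) distills a large flow-based policy into a small few-step student. Its main theorem bounds the Wasserstein distance between the student and an ideal few-step teacher by a multiple of the square root of the training loss. The existing proof combines two separate error analyses: a four-term decomposition of one jump and a second-moment recursion over the rollout. In this work, we replace both by one elementary estimate. Specifically, a student jump and a student rollout are each an exact run of the teacher's Euler sampler with perturbed velocities, so the theorem follows by substituting twice into the classical stability bound for that sampler. The proof is self-contained and uses the original assumptions. Furthermore, its constant does not depend on the sampling schedule, whereas the original constant grows exponentially with the number of uniform steps.

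## 1 Introduction

Flow-based robot policies produce an action by integrating a learned velocity field, which takes many evaluations of a large network. FastOPD (Oh et al., 2026) trains a compact student to make a few long jumps instead. The teacher supervises only the student's instantaneous velocity, and a self-consistency loss in the style of Frans et al. (2025) ties the jumps to that velocity.

The jumps used at inference are therefore never compared with the teacher during training. Theorem 1 of Oh et al. shows that the loss controls their output distribution nonetheless. Its proof, the only one we know of, first splits the error of a jump into four terms and bounds their squares. It then computes a Lipschitz constant for the teacher's jump, derives a recursion for the mean squared distance between two rollouts, and solves the recursion.

In this work, we observe that the two stages are instances of one statement. Every student error can be written as a vector added to the teacher's velocity during one Euler step. Adding $\xi$ during a step of length $\eta$ moves the final output by at most $e^L\eta|\xi|$, where $L$ is the teacher's Lipschitz constant. It only remains to name the added vectors, once for a jump and once for a rollout.

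The stability bound is classical, and we prove it in a few lines. Our contribution is to reduce both stages to it. This proves the full theorem and removes the schedule from its constant.

## 2 Background

**Flow Map Models.** Time runs from noise at $t=1$ to data at $t=0$. For $1\ge s>t\ge0$, write $h=s-t$ and $m=(s+t)/2$. The teacher is a velocity field $v_\phi(x,t)$ on $\mathbb R^d$. The student is a two-time field $u_\theta(x,s,t)$ with diagonal $v_\theta(x,t)=u_\theta(x,t,t)$. The teacher's ideal shortcut is
$$
u_\phi(x,s,t)=\tfrac12\Big[v_\phi(x,s)+v_\phi\big(x-\tfrac h2v_\phi(x,s),\,m\big)\Big],
$$
and the two flow maps are
$$
f_\theta(x,s,t)=x-h\,u_\theta(x,s,t),\qquad f_\phi(x,s,t)=x-h\,u_\phi(x,s,t).
$$
Thus $f_\phi$ consists of two teacher Euler steps of length $h/2$. All fields are measurable and, as in the source, we suppress the conditioning context. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The distance $W_2(p,p')$ is the infimum of $\|X-X'\|$ over couplings of $X\sim p$ and $X'\sim p'$.

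**The FastOPD Objective.** For a training sample $(s,t,x)\sim q_\theta$, let $\hat x_m=x-\frac h2v_\theta(x,s)$ be the student's midpoint. The self-consistency residual is
$$
r=u_\theta(x,s,t)-\tfrac12\big[v_\theta(x,s)+v_\theta(\hat x_m,m)\big].\tag{1}
$$
Given a distribution $\rho_\theta$ of on-policy times and states and a weight $\lambda>0$, the losses are
$$
\mathcal L_{\rm SC}=\mathbb E_{q_\theta}|r|^2,\qquad
\mathcal L_{\rm OPFD}=\mathbb E_{\rho_\theta}|v_\theta-v_\phi|^2,\qquad
\mathcal L_{\rm FastOPD}=\mathcal L_{\rm SC}+\lambda\mathcal L_{\rm OPFD}.
$$
We omit stop-gradients, which do not change these values. The shortcut error on training samples is $D_{q_\theta}=\mathbb E_{q_\theta}|u_\theta-u_\phi|^2$.

**Wasserstein Guarantees.** Albergo & Vanden-Eijnden (2023) and Benton et al. (2024) bound the Wasserstein error of a flow by its velocity error, and Boffi et al. (2024; 2025) give such bounds for flow maps. Espinosa-Dice et al. (2025) treat shortcut models with a Lipschitz student, uniformly over dyadic step sizes. Li et al. (2026) bound the error of a distilled map by its velocity error and a differential consistency residual, given a bound on the student's Jacobian. These results concern other objectives or hypotheses. In the FastOPD theorem, only the teacher is assumed regular.

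**Stability of Euler's Method.** Transporting each local error to the final time and summing is the argument known as *Lady Windermere's fan* (Hairer et al., 1993). Regarding an inexact computation as an exact one with perturbed data is backward error analysis (Wilkinson, 1963). Related compounding-error bounds appear in model-based reinforcement learning (Asadi et al., 2018) and in distillation from Lipschitz teacher maps (ReDiF, 2025, Lemma 1). Proposition 1 below is the fan argument, and we claim no novelty for it.

## 3 The Student as a Perturbed Teacher

**Overview.** Fix a schedule $1=t_0>\dots>t_K=0$ with steps $h_k=t_k-t_{k+1}$. The student's rollout is
$$
x_0=z\sim\mathcal N(0,I),\qquad x_{k+1}=f_\theta(x_k,t_k,t_{k+1}).
$$
Let $p_\theta$ be the law of $x_K$, and let $p_\phi$ be the law obtained with $f_\phi$ in place of $f_\theta$. The shortcut errors along the rollout are
$$
\delta_k=(u_\theta-u_\phi)(x_k,t_k,t_{k+1}).
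$$
We use exactly the assumptions of Oh et al.:

- **(A1)** For every $t$, the map $v_\phi(\cdot,t)$ is $L$-Lipschitz.
- **(A2)** Under $q_\theta$, the laws of $(s,x)$ and $(m,\hat x_m)$ each have density at most $\kappa$ relative to $\rho_\theta$.
- **(A3)** For some finite $\kappa_{\rm roll}>0$ and every $k$, we have $\mathbb E|\delta_k|^2\le\kappa_{\rm roll}D_{q_\theta}$.

**Perturbed Euler Sampler.** Take any grid $\tau_0>\dots>\tau_n$ in $[0,1]$ with steps $\eta_i=\tau_{i-1}-\tau_i$. For a sequence of vectors $\xi=(\xi_1,\dots,\xi_n)$, let $\Phi(x;\xi)=y_n$, where
$$
y_0=x,\qquad y_i=y_{i-1}-\eta_i\big[v_\phi(y_{i-1},\tau_{i-1})+\xi_i\big].\tag{2}
$$
The choice $\xi=0$ gives the teacher's Euler sampler.

**Proposition 1 (Euler stability).** *Under (A1), every $x$ and $\xi$ satisfy*
$$
|\Phi(x;\xi)-\Phi(x;0)|\le\sum_{i=1}^nA_i\,\eta_i|\xi_i|,\qquad A_i:=\prod_{j>i}(1+L\eta_j)\le e^L.
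$$

This is a deterministic statement about arbitrary vectors. We may therefore fix a sample, record the errors the student makes on it, and use them as $\xi$. No regularity of the student is involved.

**One Jump.** Let $e_s=(v_\theta-v_\phi)(x,s)$ and $e_m=(v_\theta-v_\phi)(\hat x_m,m)$. On the grid $(s,m,t)$, the student's jump is
$$
f_\theta(x,s,t)=\Phi(x;\ e_s,\ e_m+2r).\tag{3}
$$
Substituting Eq. (3) into Proposition 1 bounds the shortcut error by the loss.

**Proposition 2.** *Under (A1) and (A2),*
$$
D_{q_\theta}\le B_\lambda\,\mathcal L_{\rm FastOPD},\qquad B_\lambda:=1+\frac\kappa\lambda\Big(1+\frac L4\Big)^2.
$$

**The Whole Rollout.** On the grid formed by the schedule and its midpoints, the student's output is
$$
x_K=\Phi(z;\ 0,2\delta_0,\ 0,2\delta_1,\ \dots,\ 0,2\delta_{K-1}).\tag{4}
$$
Substituting Eq. (4) into Proposition 1 gives the main result.

**Theorem 1.** *Under (A1)–(A3),*
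$$
W_2(p_\theta,p_\phi)\le C\sqrt{\mathcal L_{\rm FastOPD}},\qquad C=e^L\sqrt{\kappa_{\rm roll}B_\lambda}.
$$

Oh et al. assert this inequality for some $C$ depending on $L$, $\kappa$, $\kappa_{\rm roll}$, $\lambda$ and the schedule, so Theorem 1 contains their theorem. Appendix A gives the complete proofs, including the verification of Eqs. (3) and (4).

## 4 Comparison with the Original Proof

Nothing in this section is needed to prove Theorem 1.

**Proof components.** We keep three ingredients from Oh et al.: the description of $f_\phi$ as two Euler steps, the change of measure under (A2), and the coupling by shared noise. The error analysis changes as follows.

| Task | Oh et al. (2026) | This paper |
|---|---|---|
| Use the Lipschitz assumption | Twice: for the gap between two midpoints, and for $f_\phi$ | Once, in Proposition 1 |
| Bound one jump | Decompose into four terms, estimate the propagated term, and square | Substitute Eq. (3) |
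| Bound the rollout | Derive a recursion, square it, and unroll it | Substitute Eq. (4) |

**Constants.** Put $P_k=\prod_{j=k+1}^{K-1}(1+Lh_j/2)^2$. The original proof yields
$$
C_{\rm orig}^2=\kappa_{\rm roll}\,C_\lambda\sum_{k=0}^{K-1}2^{K-k}h_k^2P_k^2,\qquad
C_\lambda=\max\Big\{4,\ \frac{\kappa(2+L^2/4)}{\lambda}\Big\}.
$$
For a uniform schedule the sum is at least $2^K/K^2$, even when $L=0$, because squaring the recursion costs a factor of two at each step. In Theorem 1, the schedule enters only through assumption (A3).

Our argument also loses nothing on short schedules. If we keep the weights $A_{2k+2}=P_k$ in its last step instead of bounding them by $e^L$, the constant becomes
$$
C_*^2=\kappa_{\rm roll}B_\lambda\Big(\sum_kh_kP_k\Big)^2.
$$
We always have $C_*<C_{\rm orig}$. Indeed, $\frac34(2+L^2/4)-(1+L/4)^2=(L-2)^2/8\ge0$, so $B_\lambda\le\frac14C_\lambda+\frac34C_\lambda=C_\lambda$. Moreover, $\sum_k2^{k-K}<1$, so Cauchy–Schwarz gives $(\sum_kh_kP_k)^2<\sum_k2^{K-k}h_k^2P_k^2$. Since $B_\lambda\le C_\lambda$, our Proposition 2 also implies Proposition 2 of Oh et al.

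## 5 Conclusion

We gave a short proof of the FastOPD guarantee by writing the student as the teacher's Euler sampler with perturbed velocities. One stability estimate then controls both a single jump and the full rollout. Under the original assumptions, it yields an explicit constant that is the same for every sampling schedule satisfying (A3).

## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- K. Asadi, D. Misra, and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018. arXiv:1804.07193.
- J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
- N. M. Boffi, M. S. Albergo, and E. Vanden-Eijnden. Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507, 2024.
- N. M. Boffi, M. S. Albergo, and E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825, 2025.
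- N. Espinosa-Dice, Y. Zhang, Y. Chen, B. Guo, O. Oertell, G. Swamy, K. Brantley, and W. Sun. Scaling offline RL via efficient and expressive shortcut models. arXiv:2505.22866, 2025.
- K. Frans, D. Hafner, S. Levine, and P. Abbeel. One step diffusion via shortcut models. *ICLR*, 2025. arXiv:2410.12557.
- E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, 2nd edition, 1993.
- Z. Li, C. Wan, and B. Zhu. FlowMap-OPD: On-policy distillation for few-step flow-map generators. arXiv:2609.37851, 2026.
- Y. Oh, J. Kim, Y. Seo, J. Park, S. Jin, S. Park, Y. Kim, Y. Jun, K. Choi, and J. C. Ye. FastOPD: On-policy distillation for lightweight VLA deployment. arXiv:2610.02832, 2026.
- ReDiF: Resource-efficient few-step diffusion distillation via reinforcement learning. arXiv:2512.22802, 2025.
- J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

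## A Proofs

**Proposition 1 (Euler stability).** *Under (A1), $|\Phi(x;\xi)-\Phi(x;0)|\le\sum_iA_i\eta_i|\xi_i|$, where $A_i=\prod_{j>i}(1+L\eta_j)\le e^L$.*

*Proof.* Set the entries of $\xi$ to zero one at a time. Erasing $\xi_i$ leaves $y_0,\dots,y_{i-1}$ unchanged and moves $y_i$ by $\eta_i|\xi_i|$. Each later step $j$ of Eq. (2) is an unchanged $(1+L\eta_j)$-Lipschitz map, so $y_n$ moves by at most $A_i\eta_i|\xi_i|$. Summing over $i$ gives the bound, and $A_i\le\exp(L\sum_j\eta_j)\le e^L$. ∎

**Proposition 2.** *Under (A1) and (A2), $D_{q_\theta}\le B_\lambda\mathcal L_{\rm FastOPD}$.*

*Proof.* Run Eq. (2) from $x$ on the grid $(s,m,t)$. With $\xi=0$, the output is $x-hu_\phi(x,s,t)$. With $\xi=(e_s,e_m+2r)$, we get
$$
y_1=x-\tfrac h2v_\theta(x,s)=\hat x_m,\qquad
y_2=\hat x_m-\tfrac h2v_\theta(\hat x_m,m)-hr=x-hu_\theta(x,s,t),
$$
where the last equality is Eq. (1). This verifies Eq. (3). Here $A_1\le1+L/2$ and $A_2=1$, so Proposition 1, divided by $h$, gives
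$$
|u_\theta-u_\phi|(x,s,t)\le|r|+\big(\tfrac12+\tfrac L4\big)|e_s|+\tfrac12|e_m|.
$$
By (A2), both $\mathbb E_{q_\theta}|e_s|^2$ and $\mathbb E_{q_\theta}|e_m|^2$ are at most $\kappa\mathcal L_{\rm OPFD}$. Taking $L^2(q_\theta)$ norms and then applying Cauchy–Schwarz in $\mathbb R^2$,
$$
\sqrt{D_{q_\theta}}\le\sqrt{\mathcal L_{\rm SC}}+\big(1+\tfrac L4\big)\sqrt{\kappa\mathcal L_{\rm OPFD}}\le\sqrt{B_\lambda\mathcal L_{\rm FastOPD}}.\qquad∎
$$

**Theorem 1.** *Under (A1)–(A3), $W_2(p_\theta,p_\phi)\le e^L\sqrt{\kappa_{\rm roll}B_\lambda\mathcal L_{\rm FastOPD}}$.*

*Proof.* Run Eq. (2) from $z$ on the schedule refined by its midpoints. With $\xi=0$, the output has law $p_\phi$. With the perturbations $(0,2\delta_k)$, the two half-steps from $t_k$ to $t_{k+1}$ send $x_k$ to
$$
f_\phi(x_k,t_k,t_{k+1})-h_k\delta_k=x_{k+1}.
$$
This verifies Eq. (4), so Proposition 1 gives $|x_K-\Phi(z;0)|\le e^L\sum_kh_k|\delta_k|$ for every $z$. Taking $L^2$ norms and using (A3), $\sum_kh_k=1$ and Proposition 2,
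$$
W_2(p_\theta,p_\phi)\le e^L\sum_kh_k\|\delta_k\|\le e^L\sqrt{\kappa_{\rm roll}D_{q_\theta}}\le e^L\sqrt{\kappa_{\rm roll}B_\lambda\mathcal L_{\rm FastOPD}}.\qquad∎
$$
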